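# Multi-type random game dynamics: a Poincaré–Bendixson theorem for three actions and branching limits for four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players of finitely many types arrive one at a time, and each plays a single pure best response to the empirical distribution of the earlier choices. The limit set of this distribution is known to be an internally chain transitive (ICT) set of a differential inclusion (DI), and to be a point in nondegenerate two-action games.

We classify the limit set for three actions and affine utilities. For any number of types and Lebesgue-almost all utilities, it is almost surely one of finitely many equilibria and simple closed polygons. If every action has some committed players, the sets reached with positive probability are exactly the stable equilibria, the stable crossing cycles and the sliding cycles. The ICT property does not give this, since ICT sets can have interior on an open set of games.

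For any number of actions, again with affine utilities and committed players, we give a spectral test for convergence to a nondegenerate crossing cycle. Finally, on an open set of four-action games, the limit set is with positive probability neither a point nor a simple closed curve.

## 1. Introduction

In many strategic situations, such as joining a queue or choosing a route, each agent acts once after seeing what the earlier agents did. These turn-by-turn dynamics were studied for two actions and two types in [2]. Vyas, Das, Kavitha and Roy [1] extended them to finitely many actions and types.

The main theorem of [1] states that the limit set of the empirical distribution is almost surely an ICT set of a DI. That paper also proves convergence for two actions, and shows that cycles crossing the discontinuities are ICT sets. It leaves open which other limit sets exist, and which ICT sets the random dynamics actually reach.

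We answer both questions for almost every three-action game with affine utilities, the second one in the presence of committed players. Utilities are affine throughout, and our results are as follows.

- The limit set avoids all *repelling points* of the DI (Theorem 1).
- With any number of actions and committed players, a nondegenerate crossing cycle is reached with positive probability if a spectral radius is below one, and with probability zero if it exceeds one. Convergence to such a cycle is periodic in $\log t$ (Theorem 2).
- **For almost every three-action game, the limit set is almost surely one of finitely many equilibria and polygons. With committed players, we list exactly those that occur** (Theorem 3). The list includes cycles that slide along a discontinuity.
- On an open set of three-action games, the dynamics converge to a point although the DI has an ICT set with interior (Proposition 1).
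- The dichotomy between points and cycles fails on an open set of four-action games (Theorem 4).

The closest general results concern smooth urns. Benaïm and Hirsch [3] treat Morse–Smale mean fields, building on Pemantle's nonconvergence theorem [4]. For DIs, the ICT property is due to Benaïm, Hofbauer and Sorin [5], and convergence to attractors with positive probability to Faure and Roth [6]. Our Lemma 3 adapts their trapping arguments to sets that need not be attractors.

For planar discontinuous fields, the Poincaré–Bendixson theorem holds without sliding but can fail with it: minimal sets may have interior [7]. Two facts restore it here. The random dynamics do not follow repelling borders, and best responses leave at most one way out of a corner reached by sliding (Lemma 1).

Several of our tools are classical. Return matrices and their spectral test for deterministic cycles appear in [8, 9, 10], and piecewise linear Lyapunov functions for best responses in [11]. The analysis of corners follows Malyshev's fluid approach to random walks in cones [12], and Theorem 4 is an instance of what he calls scattering.

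## 2. The game and its turn-by-turn dynamics

We use the model of [1]. There are $k$ actions and a finite set $\Theta$ of types. Type $\theta$ has weight $\alpha_\theta>0$, with $\sum_\theta\alpha_\theta=1$, and a nonempty action set $\mathcal A_\theta$. Let $\mathcal D\subset\mathbb R^k$ be the simplex, $\Pi$ its affine hull, and $\delta_a$ its corners. We identify each affine utility $u_\theta(a,\cdot)$ with a linear form on $\mathbb R^k$, and call $h_\theta^{a,a'}=u_\theta(a,\cdot)-u_\theta(a',\cdot)$ a *tie form*.

Let $BR_\theta(\omega)$ be the set of maximizers of $u_\theta(\cdot,\omega)$, and put $BR=\prod_\theta BR_\theta$. A profile $e=(e_\theta)$ has *target* $b_e=\sum_\theta\alpha_\theta\delta_{e_\theta}$. Put $B(\omega)=\operatorname{co}\{b_e:e\in BR(\omega)\}$. An *equilibrium* is a point with $\omega\in B(\omega)$; these are the aggregate mean-field equilibria of [1].

Fix $W(1)\in\mathcal D$. At turn $t+1$ a type $\theta$ is drawn independently with law $\alpha$. The player chooses $A(t+1)=\min BR_\theta(W(t))$, and
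$$W(t+1)=W(t)+\frac{\delta_{A(t+1)}-W(t)}{t+1}.$$
The limit set $L$ of $(W(t))$ is compact and connected. Some results need the following assumption.

**F.** Every action $a$ has a *committed* type, that is, one with $\mathcal A_\theta=\{a\}$.

These types behave like the "prefer" agents of [1], and their weights may be arbitrarily small.

## 3. Differential inclusion and stochastic approximation

The associated DI is
$$\dot\omega\in B(\omega)-\omega. \tag{1}$$
It leaves $\mathcal D$ forward invariant, and its periodic solutions lie in $\mathcal D$.

A *cell* is a maximal subset of $\Pi$ on which $BR$ is constant. Put $d(\omega)=\sum_\theta(|BR_\theta(\omega)|-1)$. Cells with $d=0$ are *regions*, and cells with $d=1$ are *borders*. In a region, solutions move straight toward its target. A border lies in the zero set of a tie form $h$, and has targets $b^+$ and $b^-$ on the sides $h>0$ and $h<0$.

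**G.1.** At each $\omega\in\Pi$, the $d(\omega)$ forms $h_\theta^{a,a'}$ with $a=\min BR_\theta(\omega)$ and $a'\in BR_\theta(\omega)\setminus\{a\}$ are linearly independent.

**G.2.** Every border has $h(b^+)\ne0$ and $h(b^-)\ne0$.

A border is

- *crossing* if $h(b^+)h(b^-)>0$;
- *attracting* if $h(b^+)<0<h(b^-)$;
- *repelling* if $h(b^-)<0<h(b^+)$.

On an attracting border, solutions slide toward the *sliding target*, the point of $[b^-,b^+]$ at which $h=0$. From a region, a crossing border or an attracting border, the solution is unique until it reaches a cell with $d\ge2$. A solution is *free* if it meets only regions and crossing borders.

**Definition.** A point $z$ is *repelling* if there are linear forms $\phi_e$, $e\in BR(z)$, with $\phi_e(z)=0<\phi_e(b_e)$, such that
$$\phi_e(\omega)=\Phi(\omega):=\max_{e'}\phi_{e'}(\omega)\ge0$$
for all $\omega$ near $z$ and all $e\in BR(\omega)$. A solution is *admissible* if it avoids repelling points at all positive times.

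Every point of a repelling border is repelling, with the forms $\pm h$. The next theorem needs none of the assumptions above; its proof is in Appendix A.

**Theorem 1 [Stochastic approximation].** *Almost surely, $L$ contains no repelling point, and every point of $L$ lies on a solution $\mathbb R\to L$ of (1).*

The second assertion is already implied by [1, Theorem 1].

## 4. Asymptotic analysis via characterization of limit sets

### 4.1. Crossing cycles with finitely many actions

Assume G.1 and G.2. A *crossing cycle* $\mathbb C$ is the orbit of a nonconstant periodic free solution $\gamma$, with least period $T$. These are the cycles of [1, Theorem 4].

Let the corners be $z_0=\gamma(0),z_1,\dots,z_l=z_0$. The segment $[z_{j-1},z_j]$ has target $b_j$ and ends on a border with tie form $h_j$. Put $h_0=h_l$ and
$$P_jx=x-\frac{h_j(x)}{h_j(b_j)}\,b_j,\qquad M=P_l\cdots P_1\big|_{\ker h_0}.$$
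Each $P_j$ maps $\ker h_{j-1}$ isomorphically onto $\ker h_j$. On the $j$th segment $e^\tau\gamma(\tau)$ moves parallel to $b_j$, so $Mz_0=e^Tz_0$.

Call $\mathbb C$ *nondegenerate* if $e^T$ is an algebraically simple eigenvalue of $M$. Let $\varrho$ be the largest modulus of the other $k-2$ eigenvalues, divided by $e^T$. The proof of the following is in Appendix B.

**Theorem 2 [Cyclic limits].** *Assume G.1 and G.2, and let $\mathbb C$ be a nondegenerate crossing cycle.*

*(i) Almost surely on $\{L=\mathbb C\}$, there is a random phase $\vartheta$ with $W(t)-\gamma(\log t+\vartheta)\to0$.*

*(ii) Under F, $P(L=\mathbb C)>0$ if $\varrho<1$, and $P(L=\mathbb C)=0$ if $\varrho>1$.*

Thus the durations of successive laps have ratio tending to $e^T$. This accounts for growing periods such as those seen numerically in [1].

### 4.2. Games with three actions

Let $k=3$ and assume G.1 and G.2. Cells with $d=2$ are points, called *vertices*. At a vertex, either two types each have two best responses and four regions meet, or one type has three and three regions meet.

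A vertex $v$ is a *focus* if all its borders are crossing, in the same sense of rotation. Its multiplier $\lambda(v)$ is the factor by which one turn with the frozen velocities $b_e-v$ multiplies the distance to $v$.

Every other vertex $v$ is a *junction*. An *exit* of $v$ is an adjacent region or attracting border whose target, or sliding target, $b$ is such that $v+\epsilon(b-v)$ lies in that cell for small $\epsilon>0$.

An *arc* is a solution from a junction to a junction, its *head*, that consists of finitely many segments and avoids vertices and repelling borders in between. A *sliding cycle* is the union of a closed chain of arcs. By a *cycle* we mean a crossing or a sliding cycle.

**G.3.** The sliding target of an attracting border is not an endpoint of that border.

**G.4.** There is no *connection*: a solution from a vertex to a vertex, possibly the same one, that is free in between and has finitely many crossings.

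**G.5.** Every crossing cycle has $\varrho\ne1$.

By G.4, every arc ends by sliding into its head. The following lemma is the key to the classification.

**Lemma 1 [Unique exit].** *Assume G.1–G.3. If some attracting border at a junction is not an exit, then the junction has at most one exit.*

Call an equilibrium *stable* if it lies in a region, lies on an attracting border, is a focus with $\lambda\le1$, or is a junction without exits. Call a crossing cycle *stable* if $\varrho<1$. We can now state the main result; the proofs are in Appendices C and D.

**Theorem 3 [Classification of limit sets].** *Let $k=3$, and fix any types, weights and action sets.*

*(i) G.1–G.5 hold for all utilities outside a countable union of proper algebraic sets, and hence for Lebesgue-almost all utilities.*

*(ii) Under G.1–G.5, there are finitely many equilibria and cycles, and every cycle is a simple closed polygon. Almost surely, $L$ is a single equilibrium or a single cycle.*

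*(iii) Under G.1–G.5 and F, $L$ is almost surely a stable equilibrium, a stable crossing cycle or a sliding cycle. Each such set equals $L$ with positive probability, whatever $W(1)$ is.*

**Remarks.** Part (ii) needs no assumption on the noise, and even covers a single type. The last assertion of (iii) does need one, since with a single type the dynamics are deterministic. Sliding cycles need no stability test.

### 4.3. Examples, and games with four actions

In the next two results, "open" refers to the utilities, for suitable fixed weights and action sets satisfying F. The proofs are in Appendix E.

**Proposition 1.** *(i) On a nonempty open set of three-action games, $W(t)$ converges almost surely to one fixed equilibrium, while (1) has an ICT set with nonempty interior.*

*(ii) On a nonempty open set of three-action games, there is a sliding cycle.*

**Theorem 4 [Branching limits].** *On a nonempty open set of four-action games, with positive probability $L$ contains three segments leaving one point in distinct directions. It is then neither a point nor a simple closed curve.*

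## 5. Conclusions

For almost every affine game with three actions, the turn-by-turn dynamics end at an equilibrium or on a polygon, and with committed players the possible outcomes form an explicit finite list. This cannot be read off from the ICT sets, and the dichotomy does not extend to four actions. We have not classified the limit sets for nonlinear utilities, for the exceptional three-action games, or for $k\ge4$.

## Appendix A. Stochastic approximation proofs

Let $(\mathcal F_t)$ be the natural filtration, and let $e(t)\in BR(W(t))$ be the profile selected by the tie-breaking rule. The counts $N(t)=tW(t)$ satisfy
$$N(t+1)=N(t)+b_{e(t)}+\xi(t+1),$$
where the $\xi$ are bounded martingale differences. Put
$$S_e(t)=\sum_{s<t}1_{\{e(s)=e\}}\xi(s+1),\qquad \eta(t)=\max_e\sup_{t'\ge t}\frac{|S_e(t')-S_e(t)|}{t'}.$$
The martingale law of large numbers gives $\eta(t)\to0$ almost surely. Doob's inequality on dyadic blocks gives $P(\eta(t)>\epsilon\mid\mathcal F_t)\le C/(\epsilon^2t)$.

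**Lemma 2.** *Let $W_n$ be sample paths, with $t_n\to\infty$ and $\eta_n(t_n)\to0$. A subsequence of the functions $\tau\mapsto W_n(\lfloor t_ne^\tau\rfloor)$ converges locally uniformly on $[0,\infty)$ to an admissible solution.*

*Proof.* For $s\ge1$, consider $N_n(\lfloor t_ns\rfloor)/t_n$ and the occupation times $t_n^{-1}\#\{t_n\le t<t_ns:e_n(t)=e\}$. By Arzelà–Ascoli, a subsequence has Lipschitz limits $y$ and $T_e$, and
$$y(s)=y(1)+\sum_eT_e(s)b_e,\qquad\sum_eT_e(s)=s-1.$$
Each $T_e$ is nondecreasing. Since $BR$ has closed graph, $T_e$ is locally constant where $e\notin BR(y(s)/s)$. Hence $e^{-\tau}y(e^\tau)$ solves (1).

Suppose $y(s)/s$ is repelling for some $s>1$. While $W_n(t)$ is near this point,
$$\Phi(N_n(t+1))\ge\phi_{e_n(t)}(N_n(t+1))\ge\Phi(N_n(t))+c+\phi_{e_n(t)}(\xi_n(t+1)),$$
where $c=\min_e\phi_e(b_e)>0$. Sum and pass to the limit. For $s'<s$ close to $s$, we obtain $0=\Phi(y(s))\ge\Phi(y(s'))+c(s-s')>0$, a contradiction. ∎

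**Proof of Theorem 1.** Fix a sample path with $\eta\to0$. A *limit path* is a locally uniform limit on $\mathbb R$ of $W(\lfloor t_ne^\tau\rfloor)$, with $t_n\to\infty$. Apply Lemma 2 at the times $\lfloor t_ne^{-m}\rfloor$, $m=1,2,\dots$, and diagonalize. This shows that every point of $L$ lies on a limit path, and that limit paths are solutions in $L$ avoiding all repelling points. ∎

**Lemma 3 [Returns].** *Let $U\subset\mathcal D$ be nonempty and relatively open. Say that a solution returns if it is in $U$ at some time $\tau\ge1$.*

*(i) Fix a sample path with $\eta\to0$. If $U$ meets $L$ and all solutions in $L$ starting in $\overline U$ return, then every limit path visits $\overline U$ at arbitrarily negative times.*

*(ii) If F holds and all admissible solutions starting in $\overline U$ return, then $P(L\cap\overline U\ne\emptyset)>0$.*

*Proof.* (i) There is $m$ such that every visit to $U$ at a turn $t\ge m$ is followed by another in $[2t,mt]$. Otherwise, counterexamples for $m\to\infty$ give a limit path that starts in $\overline U$ and does not return. So the visits have bounded gaps in $\log t$, which proves (i).

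(ii) By Lemma 2, the same argument gives one $m$ that works for all sample paths and all turns $t\ge m$ with $\eta(t)\le2/m$. If $\eta(t_0)\le1/m$, then $\eta(t)\le2/m$ for all $t\ge t_0$. Under F, every finite sequence of actions has positive probability. Hence for large $t_0$ the event $\{W(t_0)\in U,\ \eta(t_0)\le1/m\}$ has positive probability, and on it $U$ is visited infinitely often. ∎

An *attractor* is a compact set to which all solutions from some neighborhood converge uniformly. By Lemma 3, almost surely an attractor that meets $L$ contains $L$. Under F this has positive probability.

### The dynamics near a point

Fix $v$ in the interior of $\mathcal D$. For $y$ parallel to $\Pi$, let $BR_v(y)=BR(v+\epsilon y)$ for small $\epsilon>0$. There is $r_0>0$ with $BR(v+y)=BR_v(y)$ whenever $|y|\le r_0$.

The process $X(t)=t(W(t)-v)$ has increments $\delta_{A(t+1)}-v$, of length less than $2$. While $|X(t)|\le r_0t$, it coincides with the time-homogeneous *tangent chain*, in which players respond according to $BR_v(X)$. A *tangent path* is a solution of
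$$\dot y\in\operatorname{co}\{b_e-v:e\in BR_v(y)\}$$
that avoids the tangent cones of repelling borders at positive times. Near $v$, an admissible solution gives a tangent path through
$$y(e^\tau-1)=e^\tau(\omega(\tau)-v). \tag{2}$$

We say that $W$ *approaches $v$ through* a set $S$ if $W(t_n)\to v$ and $X(t_n)\in S$ for some $t_n\to\infty$. Let $B_K=\{|y|\le K\}$.

**Lemma 4 [Cones].** *Assume F, and let $\mathcal C$ be a closed cone with nonempty interior.*

*(i) Let $\mathcal O$ be an open cone, possibly empty. Suppose every tangent path from a unit vector of $\mathcal C$ enters $\mathcal O\cup\{y\in\operatorname{int}\mathcal C:|y|<1/2\}$. Then there is $K$ such that, almost surely, if $W$ approaches $v$ through $\mathcal C$, it does so through $\mathcal O\cup B_K$.*

*(ii) Suppose $\mathcal C$ is expanding, meaning that every such path enters $\{y\in\operatorname{int}\mathcal C:|y|>2\}$. Then for every $K$, almost surely, if $W$ approaches $v$ through $\mathcal C\cup B_K$, then $L\setminus\{v\}$ has points of $v+\mathcal C$ arbitrarily close to $v$.*

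*Proof.* Let $O$ be the open set that the paths are assumed to enter. We claim there are $T_0,C$ such that the tangent chain started at $x\in\mathcal C\setminus\{0\}$ enters $|x|O$ within $T_0|x|$ steps, with probability at least $1-C/|x|$.

Indeed, there is $n$ such that it enters within $n|x|$ steps whenever $|x|\ge n$ and all increments of the $S_e$ from the starting time stay below $|x|/n$ during these steps. Otherwise, rescale counterexamples by $|x|$ in space and time. The proof of Lemma 2, with $b_e-v$ in place of $b_e$ and $\Phi=|h|$, then gives a tangent path avoiding $O$. Doob's inequality proves the claim.

Call such a passage a *stage*. During a stage, $|X|\le M_0|x|$, where $M_0=1+2T_0$.

We also use the following consequence of Lévy's zero–one law. If the conditional probability of a later occurrence of some event exceeds a fixed positive constant at infinitely many times, then almost surely the event occurs infinitely often.

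(i) Take $K=4C$ and run stages until the chain is in $\mathcal O\cup B_K$. Each stage that does not end in $\mathcal O$ at least halves the norm, so the total failure probability is at most $2C/K=1/2$. Suppose we start with $|W(t)-v|\le r\le r_0/M_0$. Then $X$ agrees with the chain throughout and $W$ ends within $M_0r$ of $v$. Apply Lévy's law for a sequence $r\to0$.

(ii) We may assume $K\ge4C$. The vectors $\delta_a-v$ positively span the tangent space. So some finite sequence of actions has a total increment $w$ with $w+B_K\subset\mathcal C\setminus B_K$. By F, it is played with probability bounded below. We may therefore start in $\mathcal C\setminus B_K$.

Each stage now at least doubles the norm, so all stages succeed with probability at least $1/2$. Their starting times $t_i$ and norms $R_i$ satisfy $t_i\le t_0+T_0R_i$. Hence $R_i/t_i$ eventually exceeds any fixed $r<\min\{1/(2T_0),r_0/M_0\}$.

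Start with $R_0/t_0<r$, and stop at the first $i$ with $R_i/t_i\ge r$. Until then $|X(t)|\le M_0rt$, so $X$ agrees with the chain. At that time $W(t_i)\in v+\mathcal C$ and $r\le|W(t_i)-v|\le M_0r$. By Lévy's law, $L$ contains such a point. Let $r\to0$ along a sequence. ∎

## Appendix B. Crossing cycles: proof of Theorem 2

Near $\mathbb C$, solutions are unique. The return map to $\ker h_0$ is $x\mapsto Mx/\sum_a(Mx)^a$, and its derivative at $z_0$ has spectral radius $\varrho$. If $\varrho<1$, then $\mathbb C$ is an attractor, and $L\subset\mathbb C$ forces $L=\mathbb C$. This proves the first half of (ii).

**Step 1: eigenfunctions.** Let $g$ be the real form on $\ker h_0$ with $gM=e^Tg$ and $g(z_0)=1$, which exists by nondegeneracy. If $\varrho>1$, also choose a complex form $\ell\ne0$ with $\ell M=\mu\ell$ and $|\mu|>e^T$. Then $\ell(z_0)=0$. Write $\mu=e^{\sigma T}$, so that $\operatorname{Re}\sigma>1$.

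Put $g_j=gP_l\cdots P_j$ and $\ell_j=\ell P_l\cdots P_j$. Both vanish at $b_j$. On the $j$th segment, $g_j(\gamma(\tau))=e^{T-\tau}$ and $\ell_j=0$. In the part of a thin tube around $\mathbb C$ belonging to that segment, define
$$\chi=g_j^{-2\pi i/T},\qquad\psi=\ell_j\,g_j^{-\sigma}.$$

For $j<l$, consecutive forms agree on $\ker h_j$. On $\ker h_l$ we have $g_1=e^Tg_l$ and $\ell_1=\mu\ell_l$. So $\chi$ and $\psi$ are continuous and piecewise smooth on the tube.

Along solutions, $\dot g_j=-g_j$ and $\dot\ell_j=-\ell_j$. Hence $F\in\{\chi,\psi\}$ satisfies $\dot F=\beta F$, with $\beta=2\pi i/T$ and $\beta=\sigma-1$ respectively. Moreover, $\chi(\gamma(\tau))=e^{2\pi i\tau/T}$. Since $\ell_j\neq0$ vanishes on the segment, the differential of $\psi$ along $\Pi$ is bounded away from zero in a thin tube.

**Step 2: expansion.** Put $\zeta(t+1)=dF_{W(t)}\,\xi(t+1)$ when $W(t)$ is in the tube and in a region. Otherwise let $\zeta(t+1)$ be the first coordinate of $\xi(t+1)$. These are bounded martingale differences. On $\Omega=\{L=\mathbb C\}$, for large $t$,
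$$F(W(t+1))=\Big(1+\frac\beta{t+1}\Big)F(W(t))+\frac{\zeta(t+1)}{t+1}+\rho(t+1).$$
Here $\rho(t+1)=O(t^{-2})$ unless $t$ is *bad*, meaning that $W(t)$ is near some $z_j$ and $|h_j(N(t))|\le C$ for a suitable fixed $C$. At bad turns, $\rho(t+1)=O(t^{-1})$.

By Azuma's inequality and Borel–Cantelli, almost surely
$$\sup_{n\ge t^{1/4}}\frac1n\Big|\sum_{s=t+1}^{t+n}\xi(s)\Big|\to0.$$
Near $z_j$, the drift of $h_j(N)$ has a fixed sign and is bounded away from zero. So there is $\epsilon>0$ such that a large bad turn $t$ is followed by no bad turn in $[t+t^{1/4},(1+\epsilon)t]$. There are thus $O(t^{1/4})$ bad turns in $[t,2t]$, and almost surely on $\Omega$,
$$\sum_{s>t}|\rho(s)|=O(t^{-3/4}). \tag{3}$$

Put $\pi_t=\prod_{s=2}^t(1+\beta/s)$. Then $\pi_tt^{-\beta}$ has a nonzero limit, and $F(W(t))/\pi_t$ has increments $(\zeta(s)/s+\rho(s))/\pi_s$.

**Step 3: the phase.** Take $F=\chi$. By (3) and martingale convergence, $\chi(W(t))t^{-2\pi i/T}$ converges almost surely on $\Omega$. Write its limit as $e^{2\pi i\vartheta/T}$. Since $\chi$ is continuous and is injective on $\mathbb C$, part (i) follows.

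**Step 4: instability.** Take $F=\psi$. Put $y_t=\sqrt t\,\psi(W(t))$, with $y_t=0$ outside the tube, and
$$Y_t=\sqrt t\sum_{s>t}\frac{\pi_t}{\pi_s}\frac{\zeta(s)}s.$$
On $\Omega$ we have $\psi(W(s))/\pi_s\to0$. Summing the increments and using (3) gives $y_t+Y_t\to0$ almost surely on $\Omega$.

Under F, the conditional variance of $\zeta$ is bounded below. Given $\mathcal F_t$, therefore, $Y_t$ has mean zero and second moment bounded below. By Burkholder's inequality, its fourth moment is bounded above.

The Paley–Zygmund inequality, applied to $|y_t+Y_t|^2$, gives a constant $c>0$ with $P(|y_t+Y_t|\ge c\mid\mathcal F_t)\ge c$. Since $P(\Omega\mid\mathcal F_t)\to1_\Omega$ in $L^1$,
$$0=\lim_tP\big(\Omega\cap\{|y_t+Y_t|\ge c\}\big)\ge cP(\Omega).\qquad∎$$

## Appendix C. Games with three actions

Assume G.1–G.5, except in the proof of Lemma 1, which uses only G.1–G.3. With $b_{l+1}=b_1$, a crossing cycle has
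$$\det M=\prod_j\frac{h_j(b_{j+1})}{h_j(b_j)}>0.$$
So both eigenvalues of $M$ are positive, and G.5 says that they are distinct.

**Proof of Lemma 1.** *Two types.* Use their tie forms $x,y$ as coordinates at the junction. The two types contribute additively to the targets. So there is an affine map $f=(f^x,f^y)$ on $[-1,1]^2$ such that the quadrant with signs $(s,r)$ has target $f(s,r)$.

Let the given border be $\{x<0,y=0\}$. Then
$$f^y(-1,1)<0<f^y(-1,-1).$$
So $f^y$ decreases in $r$, and no cell with $x<0$ is an exit.

To be exits, the three cells with $x>0$ require, respectively,
$$f^y(1,1)>0,\qquad f^y(1,1)<0<f^y(1,-1),\qquad f^y(1,-1)<0.$$
These conditions are mutually exclusive.

Now suppose $\{x=0,y>0\}$ is an exit. Then $f^x$ decreases in $s$, and $f^x(s_0,1)=0<f^y(s_0,1)$ for some $|s_0|<1$. Comparison with $f^y(-1,1)<0$ shows that $f^y$ increases in $s$. Hence $f^y(s,-1)>0$ for all $s$, and $\{x=0,y<0\}$ is not an exit. Also $f^y(1,1)>0$, so the only remaining candidate is the positive quadrant. It fails because $f^x(1,1)<0$. The case of the exit $\{x=0,y<0\}$ is symmetric.

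*One type.* Let $b_c$ be the target when this type plays $c$, and put $m_{ac}=u_\theta(a,b_c)-u_\theta(c,b_c)$. Region $c$ is an exit exactly when $m_{ac}<0$ for both $a\ne c$. The border $ac$ is attracting exactly when $m_{ac},m_{ca}>0$.

Let the given border be $12$. Then regions 1 and 2 are not exits. If region 3 is an exit, the borders $13$ and $23$ are not attracting.

If $13$ is an exit, action 1 beats action 2 at its sliding target, which is proportional to $m_{13}b_1+m_{31}b_3$. Thus
$$-m_{13}m_{21}+m_{31}(m_{13}-m_{23})>0,$$
which forces $m_{13}>m_{23}$. Likewise, an exit along $23$ forces $m_{23}>m_{13}$. So they cannot both be exits. ∎

**Lemma 5 [Foci].** *A focus with $\lambda\le1$ is an attractor. A focus with $\lambda>1$ is repelling.*

*Proof.* Let $r_1,\dots,r_m$ be the directions of its borders, in the order of crossing. In the sector spanned by $r_{j-1}$ and $r_j$, we have $b_j-v=-p_jr_{j-1}+q_jr_j$ with $p_j,q_j>0$. Hence $\lambda=\prod_jq_j/p_j$. Rescale the $r_j$ so that every $q_j/p_j$ equals $\lambda^{1/m}$.

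The polygon with corners $r_j$ is convex. Indeed, it is a triangle around $0$, or a quadrilateral whose diagonals cross at $0$. Its gauge, centered at $v$, is therefore $\Phi=\max_j\phi_j$, where $\phi_j(v)=0$ and $\Phi=\phi_j$ on the $j$th closed sector.

Now $\phi_j(b_j)=q_j-p_j$ has the sign of $\lambda-1$. If $\lambda>1$, these forms show that $v$ is repelling. Otherwise, $\dot\Phi\le-\Phi$ almost everywhere along nearby solutions. ∎

**Lemma 6 [Junctions].** *At a junction, every tangent path hits $0$ or enters the cone of an exit within time $C|y(0)|$. In the cone of an exit it stays forever, with constant velocity. It can leave $0$ only along the ray of an exit's velocity.*

*Proof.* Away from $0$, crossing borders are passed in one direction only, and attracting borders are not left. Returning to a cell without hitting $0$ would therefore require a full turn, which is possible only at a focus. So the path visits each of at most eight cells at most once before hitting $0$.

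In a region or attracting border that is not an exit, the velocity lies outside the closed cone of the cell, by G.2 and G.3. The stay there is thus at most a constant times the norm on entry. In an exit, the velocity lies in the convex cone of the cell, so the path remains there.

Finally, a path leaving $0$ has a first cell, in which it moves straight from $0$. That cell is an exit. ∎

**Lemma 7 [Free solutions].** *A free solution in $\mathcal D$ with infinitely many crossings, forward or backward in time, accumulates at a focus or at a point of a crossing cycle. There are finitely many crossing cycles, and each is simple.*

*Proof.* Free solutions are unique in both time directions, and a crossing border is a transversal segment. By the usual Jordan curve argument, the successive crossing points on any one border are monotone.

The border that follows a given border depends on the crossing point, but changes only at the finitely many points from which the solution hits a vertex. By monotonicity, each border crossed infinitely often eventually has a fixed successor. So the itinerary is eventually a periodic sequence $E_1,\dots,E_l$, and the crossing points converge to points $z_j\in\overline{E_j}$.

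Let $Q_j$ be the region between $E_{j-1}$ and $E_j$, with target $b_j$. Then $z_j\in[z_{j-1},b_j]$. If $z_{j-1}=z_j$, this point is a vertex. Otherwise the open segment between them lies in $Q_j$, because by G.2 the target lies on no line bounding $Q_j$. There are three cases.

- No $z_j$ is a vertex. Then the points form a crossing cycle.
- All $z_j$ equal one vertex. Then the itinerary circles that vertex, which is a focus.
- Some $z_j$ is a vertex and the points are not all equal. Then they contain a connection, contrary to G.4.

By monotonicity, a crossing cycle meets each border at most once, and by uniqueness it is simple. There are thus finitely many itineraries. Each carries at most two cycles, because $M$ has distinct eigenvalues. ∎

**Proof of Theorem 3(ii).** Each cell contains at most one equilibrium. An arc is determined by the exit through which it starts, so there are finitely many arcs. By G.4 and Lemma 1, the head of an arc has at most one exit.

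By forward uniqueness, an arc does not meet itself away from its endpoints, and arcs sharing a non-vertex point have the same head. Sliding cycles are therefore finitely many disjoint simple polygons. Now fix a sample path for which Theorem 1 and Lemma 3(i) apply.

*Step 1: attractors and crossing cycles.* The following are attractors: equilibria in regions, equilibria on attracting borders, foci with $\lambda\le1$, and stable crossing cycles. If $L$ meets one of them, it equals it.

Suppose $L$ meets a crossing cycle $\mathbb C$ with $\varrho>1$. The function $\psi$ of Appendix B can be taken real. In a thin tube it vanishes only on $\mathbb C$, and elsewhere $|\psi|$ strictly increases along solutions.

If $L\not\subset\mathbb C$, remove from $\mathcal D$ the part of the tube where $|\psi|\le\epsilon$, and call the rest $U$. For small $\epsilon$, $U$ meets $L$, and solutions from $\overline U$ are in $U$ at all positive times. Lemma 3(i) gives $L\subset\overline U$, a contradiction. Hence $L=\mathbb C$.

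*Step 2: $L$ consists of junctions and arcs.* Assume from now on that $L$ meets none of the sets in Step 1. By Theorem 1 and Lemma 5, it contains no focus and no point of a repelling border.

Take a non-vertex point of $L$ and a complete solution in $L$ through it. On the maximal time interval without vertices, the solution is free, or sliding, or free and then sliding. By Lemma 7, it has finitely many straight pieces there.

If the interval were unbounded, an infinite piece would either converge to its target or, being bounded backward in time, be constant. By G.2 and G.3, that target would lie in the cell of the piece. It would then be an attractor in $L$, which we have excluded. So the point lies on an arc contained in $L$.

*Step 3: $L$ is a point or a single cycle.* If $L$ contains no arc, it is a single junction by connectedness. Theorem 1 shows that this point is an equilibrium.

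Otherwise, follow arcs of $L$ from head to head. The continuation is unique. We arrive at a set $K\subset L$ that is either a sliding cycle or a junction from which no arc of $L$ starts.

Let $S$ be the set of junctions in $K$. Choose a neighborhood $U$ of $S$ whose closure contains no other junction and meets only those arcs of $L$ that have an endpoint in $S$. Every solution in $L$ from $\overline U$ reaches $S$ in bounded time. It then stays in $K$ and is in $S$ at arbitrarily late times. By Lemma 3(i), every limit path lies in $K$. Hence $L=K$. ∎

**Proof of Theorem 3(iii).** By the preceding proof, we need only exclude crossing cycles with $\varrho>1$ and junctions with an exit. Theorem 2 excludes the former.

Suppose $W(t)\to v$ with positive probability, where the junction $v$ has an exit. By F, $v$ is interior to $\mathcal D$. Around each exit velocity $w$, take a narrow closed cone $\mathcal C_w$. It is expanding, since a tangent path from it has velocity $w$ either at once or after a short passage to the attracting border.

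By Lemma 6, every tangent path hits $0$ or enters $\mathcal O=\bigcup_w\operatorname{int}\mathcal C_w$. Apply Lemma 4(i) with $\mathcal C$ the whole plane. Almost surely on $\{W(t)\to v\}$, the process approaches $v$ through some $\mathcal C_w\cup B_K$. Lemma 4(ii) then gives $L\ne\{v\}$, a contradiction.

It remains to show that each listed set occurs. For attractors, this follows from Lemma 3. Let $K$ be a sliding cycle or an equilibrium junction without exits. Let $S$ be its set of junctions and $U$ the $\epsilon$-neighborhood of $S$.

By (2) and Lemma 6, an admissible solution from $\overline U$ either hits the nearby junction or enters its unique exit, within time and distance $O(\epsilon)$. In the second case, for small $\epsilon$, it crosses the same borders as the outgoing arc. It then joins the same attracting border and slides into the same head.

In both cases the solution reaches $S$. Thereafter it stays in $K$ and is in $S$ at arbitrarily late times. Lemma 3(ii) gives $P(L\cap\overline U\ne\emptyset)>0$, and on this event Theorem 1 shows that $L$ meets $S$. No other listed set contains a point of $S$, so $L=K$ almost surely on this event. ∎

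## Appendix D. Genericity: proof of Theorem 3(i)

Outside finitely many proper algebraic sets, the following hold:

- any three or fewer ties of the kind listed in G.1 are independent;
- ties of distinct types or distinct unordered action pairs are not proportional;
- no tie form vanishes at a target;
- no vertex is collinear with two distinct targets.

These give G.1–G.3. We consider only such games.

An *itinerary* is a finite list $b_1,h_1,b_2,\dots,h_{m-1},b_m$ of targets and labels of tie forms. For a connection, it also includes the labels of the ties defining the end vertices $v,v'$. For a cycle, we require $b_m=b_1$. There are countably many itineraries.

Starting from a form $\nu_1$ with $\nu_1(b_1)=0$, define
$$\nu_{j+1}=\nu_j-\frac{\nu_j(b_{j+1})}{h_j(b_{j+1})}\,h_j. \tag{4}$$
Then $\nu_{j+1}(b_{j+1})=0$, and $\nu_{j+1}=\nu_j$ on $\ker h_j$.

For a connection, take $\nu_1=\det(v,b_1,\cdot)$. Each $\nu_j$ vanishes on the $j$th segment, so $\nu_m(v')=0$.

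For a cycle, the map $R:\nu_1\mapsto\nu_m$ satisfies $(R\nu)(Mx)=\nu(x)$ on $\ker h_0$, so it is the inverse transpose of $M$. Failure of G.5 therefore means $(\operatorname{tr}R)^2=4\det R$.

Represent vertices by cross products of their tie forms. Both conditions are then rational equations in the utilities. It suffices to show that neither is an identity, for any itinerary realized in some game. Fix such a game.

**Step 1: a nonconstant multiplier.** Suppose $m\ge2$, and let $h=h_{m-1}$. For a linear form $\varphi$, put
$$\kappa(\varphi)=\prod_{j:\,h_j=h}\frac{\varphi(b_j)}{\varphi(b_{j+1})},$$
where ties are identified up to sign. It equals $1$ when $\varphi$ is the sum of the coordinates. We claim it is not constant.

Distinct targets are not proportional. If $\kappa$ were constant, unique factorization would thus make the multisets of the $b_j$ and of the $b_{j+1}$ in the product equal.

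Orient $h=h_\theta^{a,a'}$ so that some crossing goes from $h<0$ to $h>0$. Such crossings are exactly those with $h(b_j)>0$, and exactly those with $h(b_{j+1})>0$. So their two multisets would also be equal. But at each of them, $b_{j+1}-b_j=\alpha_\theta(\delta_a-\delta_{a'})$. The sums of the multisets therefore differ, which proves the claim.

**Step 2: a degeneration.** Compose all utilities with an invertible matrix $A$. After a change of variables, this keeps the ties and vertices and replaces each target $b$ by $Ab$. By continuity, it is enough to violate the equation at a singular $A$ for which (4) is defined.

A connection with $m=1$ has $v\ne v'$. Choose $A$ with $\det(v,Ab_1,v')\ne0$.

For $m\ge2$, choose $p\in\ker h$ outside the kernels of all other ties. In particular, $p$ is not proportional to a vertex. Choose $q$ with $h(q)=1$ and, for a connection, $\det(v,p,q)\ne0$. Let $\varphi$ be nonzero at all targets, and choose $A$ so that $Ab=p+\epsilon\varphi(b)q$ on $\Pi$.

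Since $\nu_j(Ab_j)=0$, the numerator in (4) is
$$\epsilon\big(\varphi(b_{j+1})-\varphi(b_j)\big)\nu_j(q).$$
If $h_j\ne h$, the denominator tends to $h_j(p)\ne0$ as $\epsilon\to0$, so the step tends to the identity. If $h_j=h$, the denominator is $\epsilon\varphi(b_{j+1})$. The step then adds a multiple of $h$ and multiplies $\nu_j(q)$ by $\varphi(b_j)/\varphi(b_{j+1})$.

Hence the whole recursion tends to the map
$$\nu\mapsto\nu+(\kappa(\varphi)-1)\,\nu(q)\,h$$
on the forms vanishing at $p$.

This map has eigenvalues $1$ and $\kappa(\varphi)$. They differ for suitable $\varphi$, which settles the case of cycles. For a connection,
$$\nu_m(v')\to\det(v,p,v')+(\kappa(\varphi)-1)\det(v,p,q)\,h(v').$$
Here $h(v')\ne0$, because the last segment leaves $\ker h$ transversally. By Step 1, the limit is nonzero for suitable $\varphi$. ∎

## Appendix E. Examples

**Proof of Proposition 1(i).** Take three committed types, and two further types with action sets $\{1,3\}$ and $\{2,3\}$. Their four targets form a nondegenerate parallelogram $b(s,r)$, $s,r=\pm1$. Choose their tie forms $x,y$ so that, in the coordinates $(x,y)$,
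$$b(s,r)=(2s-3r+2,\ 3s-2r+2).$$
The quadrants $(+,+),(-,+),(-,-),(+,-)$ have targets $(1,3),(-3,-3),(3,1),(7,7)$.

The negative $x$-axis is attracting, with sliding target $(3/2,0)$. The positive $y$-axis is repelling, and solutions of (1) can slide along it toward $(0,3/2)$. The other two half-axes are crossing.

The only exit of the origin is the positive quadrant, which contains its own target. So G.1–G.5 hold, there are no cycles, and $(1,3)$ is the only stable equilibrium. By Theorem 3(iii), $W(t)$ converges to it almost surely.

However, a solution of (1) may slide from the origin to any $(0,y_0)$ with $0<y_0\le1$. It may then move toward $(-3,-3)$ until it meets the $x$-axis, and slide back to the origin. These periodic solutions all pass through the origin and fill the triangle with corners $(0,0),(0,1),(-3/4,0)$.

Any two points of the triangle are thus joined within it by solutions of arbitrarily long duration, so it is an ICT set. The argument uses only strict inequalities and persists for nearby utilities. ∎

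### Realizing a piecewise constant field

Consider $f(Z)=c+\sum_iw_i\operatorname{sgn}h_i(Z)$ on $\mathbb R^{k-1}$, with $h_i$ affine. Suppose a linear isomorphism $J$ onto the tangent space of $\Pi$ maps each $w_i$ to a nonzero multiple of some $\delta_a-\delta_{a'}$.

Scale $J$ to be small, and write $Jw_i=\frac{\alpha_i}2(\delta_a-\delta_{a'})$ with $\alpha_i>0$. Introduce a type of weight $\alpha_i$ with actions $\{a,a'\}$. Share the remaining weight equally among $k$ committed types.

Give type $i$ the tie form $h_i(Z)$, where $\omega=p+\epsilon JZ$. For a suitable $p$ near the barycenter, the targets are $p+Jf$. After a linear change of time, (1) becomes the Filippov inclusion of
$$\dot Z=f(Z)-\epsilon Z.$$
We fix $\epsilon$ small and consider all utilities sufficiently near these.

**Proof of Proposition 1(ii).** Take
$$f=(\operatorname{sgn}x+2\operatorname{sgn}y,\ -\operatorname{sgn}x-2\cdot1_{\{y>1\}}).$$
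It is realized with $J$ a multiple of $(x,y)\mapsto(x,y,-x-y)$.

The orbit of $f$ from the junction $(0,1)$ crosses borders transversally at $(3,0)$, $(0,-3)$ and $(-9,0)$. It meets the attracting border $\{x<0,y=1\}$ at $(-8,1)$, and slides with velocity $(1,0)$ back to $(0,1)$. Each of these features persists under small perturbations. ∎

**Proof of Theorem 4.** Put $\delta=10^{-3}$ and consider
$$\begin{aligned}
\dot x&=\operatorname{sgn}x+4\operatorname{sgn}y-4\cdot1_{\{z>0\}},\\
\dot y&=-2\operatorname{sgn}x-\operatorname{sgn}y+4\cdot1_{\{z>0\}},\\
\dot z&=\delta+1_{\{z>0\}}-3\cdot1_{\{y>1\}}.
\end{aligned}$$
The vectors $w_i$ are $(1,-2,0)$, $(4,-1,0)$, $(-2,2,\frac12)$ and $(0,0,-\frac32)$. Any three are independent, so suitable nonzero multiples of the four sum to zero. Mapping these multiples to $\delta_1-\delta_2$, $\delta_2-\delta_3$, $\delta_3-\delta_4$, $\delta_4-\delta_1$ realizes the field.

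*Step 1: the unperturbed field.* In $\{z<0\}$, off the $z$-axis, the planes $x=0$ and $y=0$ are crossed transversally. There $V=|x|+2|y|$ satisfies $\dot V=-1$.

Consider any Filippov solution from the origin. It enters $\{z>0\}$ at once, where $\dot y\in[1,7]$, and $|\dot x|\le1$ once $y>0$. It reaches $y=1$ after a time in $[1/7,1]$. It then returns to $z=0$ after a further time in $[1/14,1]$. At that moment $15/14\le y\le8$ and $|x|\le2$, so $V\le18$.

It crosses into $\{z<0\}$, where $|\dot y|\le3$. So it keeps $y>1$ for a time at least $1/42$, by which time $z<-1/15$. Since $\dot z\le\delta$ in $\{z<0\}$, it joins the axis with $z<-1/15+18\delta<-1/25$. It then climbs the axis and passes $(0,0,-1/50)$ within a uniformly bounded time.

*Step 2: nearby games.* Use the three perturbed ties as coordinates $x,y,z$, and let $v$ be their origin. Near the negative axis, $\delta/2\le\dot z\le2\delta$, and $\dot V\le-1/2$ off the axis.

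On bounded time intervals, solutions are uniformly close to solutions of the unperturbed inclusion, by Arzelà–Ascoli and closedness of its graph. So every solution from $v$ comes near $(0,0,-1/50)$, joins the axis, passes through $q=(0,0,-1/100)$, and returns to $v$. Call this an *excursion*. Solutions from a small closed ball $\overline U$ around $q$ also join the axis and reach $v$ in bounded time.

By Lemma 3(ii), the event $\{L\cap\overline U\ne\emptyset\}$ has positive probability. On it, $L$ contains an excursion, and hence the segment $[q,v]$. By Lemma 3(i), every limit path is a concatenation of excursions.

Near $v$, the border $x=0$ is repelling in $\{y>0,z>0\}$. So an excursion in $L$ begins with one of two segments $I_+$ and $I_-$. Their directions are close to $(1,1,1+\delta)$ and $(-1,5,1+\delta)$ respectively. By Step 1, an excursion meets $\{z>0\}$ in a small ball around $v$ only along its first segment.

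*Step 3: both branches are taken.* The cone $\mathcal C=\{z\le0,\ V\le|z|\}$ satisfies the hypothesis of Lemma 4(i) with $\mathcal O=\emptyset$. Indeed, a tangent path from it joins the axis within time $2|z|$, while $z$ is still negative, and then moves toward $0$.

Since $[q,v]\subset L$, the process approaches $v$ through $\mathcal C$. It therefore almost surely does so through some $B_K$.

Narrow cones $\mathcal C_\pm$ around the directions of $I_\pm$ lie in regions of constant tangent velocity, and are expanding. By Lemma 4(ii), $L\setminus\{v\}$ meets both $v+\mathcal C_+$ and $v+\mathcal C_-$ arbitrarily near $v$. By Step 2, such points lie on first segments of excursions contained in $L$. Hence $L\supset[q,v]\cup I_+\cup I_-$. ∎
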